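# The dimension of generating functions for minimax classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear probabilistic classifiers (LPCs) access the data only through the expectation of a generating function. Such a function should have few components and also make the minimax risk close to the Bayes risk. This paper determines how many components are needed for distributions on the unit ball of $\mathbb R^d$ that are linearly separable with margin $\gamma$. For every fixed $d\ge2$ and target risk $\varepsilon\in(0,1/2)$, the answer is $\Theta(\gamma^{-(d-1)/2})$. The lower bound holds for every method that learns from the expectation of a fixed function, even if the expectation is known exactly. The upper bound is attained by LPCs with Gaussian features and extends to all decision boundaries of bounded curvature, so linearity of the boundary saves only a constant factor. We also show that allowing an arbitrarily small fixed fraction of margin errors squares the required dimension, up to logarithmic factors.

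## 1 Introduction

Robust risk minimization selects the classification rule with the smallest worst-case risk over a set of distributions compatible with the data. Mazuelas, Zanoni, and Pérez [1] define this set through the expectation of a generating function $\Phi$ with $m$ components. They show that the minimax rule for the 0-1 loss, called a linear probabilistic classifier (LPC), is found by linear programming. The method was later developed under the name minimax risk classification [2, 3].

The generating function is the main design choice of an LPC. It is asked in [1] to have small dimension and to give a minimax risk near the Bayes risk. The second property is shown there to hold if the Bayes rule lies in the linear span of $\Phi$, and consistency is proved in [3] for rich families of kernel features. These results do not say how large $m$ must be for a given class of problems, or whether the span condition is an efficient way to obtain a small minimax risk.

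**Main contributions**

This paper answers both questions for classification with a margin $\gamma$ in a fixed dimension $d$. The results are as follows, and each is compared with earlier work after its statement.

- An explicit generating function with $O(\gamma^{-(d-1)/2})$ components gives arbitrarily small minimax risk for all distributions separated by a hyperplane or by a boundary of bounded curvature (Theorem 1 in Section 2).
- With fewer than $c\gamma^{-(d-1)/2}$ exact expectations, no method can guarantee a fixed advantage over random guessing for linearly separable distributions (Theorem 2 in Section 3). This is the main result.
- If a small fraction of margin errors is allowed, the required dimension is $\gamma^{-(d-1)}$ up to logarithmic factors. The same lower bound applies to the span condition (Theorem 3 in Section 4).

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\mathcal B$ is the closed unit ball of $\mathbb R^d$, and $\mathbb I$ denotes an indicator function. The set of distributions on $\mathcal Z$ is $\Delta(\mathcal Z)$. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $\gamma$, $\mathcal X$, or $\Phi$.

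## 2 Generating functions for separable distributions

This section states the problem and then gives the construction. As in [1], features and labels belong to finite sets $\mathcal X$ and $\mathcal Y$. We take $\mathcal X\subset\mathcal B$, $0<\gamma\le1$, and, unless stated otherwise, $\mathcal Y=\{-1,+1\}$.

A classification rule $h$ assigns label $y$ to $x$ with probability $h(x,y)$, and its expected loss is $\ell(h,p)=1-\mathbb E_p h$. For a generating function $\Phi:\mathcal X\times\mathcal Y\to\mathbb R^m$, let
$$R_\Phi(p)=\min_h\ \max\{\ell(h,q):\ q\in\Delta(\mathcal X\times\mathcal Y),\ \mathbb E_q\Phi=\mathbb E_p\Phi\}.$$
This is the quantity $R_\Phi^{\boldsymbol\tau_\infty}$ of [1] for actual distribution $p$. It bounds the risk of the LPC learned from the exact expectation.

A distribution $p$ is *$\gamma$-separable* if there are a unit vector $v$ and $t\in\mathbb R$ such that $y(v\cdot x-t)\ge\gamma$ on the support of $p$.

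More generally, $p$ is *$(r,\gamma)$-separable* if there is a labeling $y^*:\mathcal X\to\mathcal Y$ with the following property. Each $x\in\mathcal X$ lies in a closed ball of radius $r$ that is at distance at least $\gamma$ from every $x'$ with $p(x',y)>0$ for some $y\ne y^*(x)$. This holds if each decision region is a union of balls of radius $r$, which is what we mean by bounded curvature, and the data stay at distance $\gamma$ from the boundary. In particular, a $\gamma$-separable distribution is $(1,\gamma)$-separable. All these distributions have Bayes risk zero.

**Theorem 1.** Let $0<\gamma\le r\le1$ and let $\mathcal Y$ be any finite set. There is a set $\mathcal C\subset\mathbb R^d$, depending only on $d,r,\gamma$, with
$$|\mathcal C|\le C_d\,r^{-1}(r\gamma)^{-(d-1)/2}$$
and the following property. Let $\varepsilon\in(0,1)$ and $0<\sigma^2\le\gamma^2/(4\ln(|\mathcal C|/\varepsilon))$. Then the generating function with the $|\mathcal Y||\mathcal C|$ components
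$$\Phi_{o,k}(x,y)=\mathbb I\{y=k\}\exp(-\|x-o\|^2/\sigma^2),\qquad o\in\mathcal C,\ k\in\mathcal Y,\tag{1}$$
satisfies $R_\Phi(p)\le\varepsilon$ for every $(r,\gamma)$-separable $p$.

*Proof.* See Appendix A.2.

The dimension does not depend on $\varepsilon$, which affects only the bandwidth. For comparison, indicators of cells of diameter $\gamma$ give dimension of order $\gamma^{-d}$. For hyperplanes, one-sided polynomial approximations of degree $O(\gamma^{-1/2})$, in the manner of Kanade and Thaler [4], give order $\gamma^{-d/2}$.

The spacing $\sqrt\gamma$ of the centers comes from Dudley's approximation of convex bodies [5], which also underlies geometric coresets [6]. Sums of rapidly growing functions were used to sketch the extent of point sets by Andoni and Nguyen [7] and by Chan [8]. The construction in (1) combines these two ideas.

## 3 Lower bound for the dimension

This section shows that Theorem 1 cannot be improved by restricting to hyperplanes, by accepting a larger risk, or by replacing LPCs with another method based on expectations. We call $\mathcal X$ *$\gamma$-dense* if every point of $\mathcal B$ is within distance $\gamma$ of $\mathcal X$.

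**Theorem 2.** Let $d\ge2$, $\varepsilon\in(0,1/2)$, and $J=\lceil2/(1-2\varepsilon)\rceil$. There is $c=c(d,\varepsilon)>0$ such that the following holds. Let $\mathcal X$ be $\gamma$-dense and let $\Phi:\mathcal X\times\mathcal Y\to\mathbb R^m$ be any function with
$$1\le m\le c\,\gamma^{-(d-1)/2}.$$
Then there are $\gamma$-separable distributions $p_1,\dots,p_J$ such that
$$\mathbb E_{p_1}\Phi=\dots=\mathbb E_{p_J}\Phi\qquad\text{and}\qquad\frac1J\sum_{j=1}^J\ell(h,p_j)>\varepsilon\ \text{ for every rule }h.\tag{2}$$

*Proof.* See Appendix A.3.

A method whose input is $\mathbb E_p\Phi$ returns the same rule for all the $p_j$, so its risk exceeds $\varepsilon$ for one of them. Theorems 1 and 2 therefore give the following.

**Corollary 1.** Fix $d\ge2$ and $\varepsilon\in(0,1/2)$, and let $\mathcal X$ be $\gamma$-dense. Both of the following numbers are $\Theta(\gamma^{-(d-1)/2})$:

- i) the least dimension of a function $\Phi$ with $R_\Phi(p)\le\varepsilon$ for all $\gamma$-separable $p$;
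- ii) the least dimension of a function $\Phi$ for which some map $\boldsymbol\tau\mapsto h^{\boldsymbol\tau}$ satisfies $\ell(h^{\mathbb E_p\Phi},p)\le\varepsilon$ for all $\gamma$-separable $p$.

Hence LPCs are optimal, up to a constant factor, among all methods based on expectations. Even in the plane, no fixed generating function works for all margins, although a line has only two parameters. Gribonval et al. [9] ask whether the size of a sketch of generalized moments can be proportional to the number of parameters of a learning task. For linear classification, Theorem 2 rules this out for sketches that must work for all distributions simultaneously.

Frigyik and Gupta [10] bound the worst-case Bayes error given ordinary moments. The closest lower bounds that we know for arbitrary features concern non-adaptive statistical queries [11, 12]. In particular, Dagan and Feldman [12] use moment matching to prove that $\exp(\gamma^{-\Omega(1)})$ queries are needed when $d$ is polynomially large in $1/\gamma$. Their queries are bounded and are answered with an adversarial error. Çekirge, Gay, and Woodruff [13] prove a bound of $(1/\gamma)^{\Omega(d)}$ bits for the different problem of deciding separability in one pass. Theorem 2 allows exact real expectations of functions of any magnitude, uses only separable distributions, and has the exact order in $\gamma$.

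The difficulty is that functions in the span of $\Phi$ can be controlled on only one side of a hyperplane. They may be arbitrarily large on the other side, as happens for (1). We therefore test them on small patches tangent to a random convex surface, so that each patch lies on the controlled side of all the others. Averaging over both the points of a patch and the hyperplanes through it gives a matrix whose off-diagonal entries have bounded sum of squares per row, on average. The classical trace inequality (see Alon [14]) then bounds its rank from below.

## 4 Margin errors and the span condition

This section considers distributions that are only approximately separable. The *margin error* of $p$ is
$$\mathrm{err}_\gamma(p)=\min_{\|v\|=1,\ t\in\mathbb R}p\{y(v\cdot x-t)<\gamma\}.$$

**Theorem 3.** Fix $d\ge2$, $\varepsilon\in(0,1/2)$, and $\varepsilon_0>0$. There are $c$, $C$, and $J$, depending only on these parameters, such that:

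- i) For every $\mathcal X$ there is a generating function with $m\le C\gamma^{-(d-1)}\log^3(2/\gamma)$ and $R_\Phi(p)\le\mathrm{err}_\gamma(p)+\varepsilon$ for all $p$.
- ii) If $\mathcal X$ is $\gamma$-dense and $\Phi$ has dimension $1\le m\le c\gamma^{-(d-1)}$, then (2) holds for some distributions with $\mathrm{err}_\gamma(p_j)\le\varepsilon_0$.

*Proof.* See Appendix A.4.

Part i) uses the standard bound on approximate rank by random projection [15, 16]. Part ii) adapts the orthonormal basis argument for Kolmogorov widths, described for instance by Hsu [17].

The theorem also quantifies the cost of the span condition in [1]. Suppose that, for each hyperplane, the span of $\Phi$ contains a function uniformly within $1/10$ of some rule that is correct outside the margin. Then $R_\Phi(p)\le\mathrm{err}_\gamma(p)+1/5$ for every $p$. Part ii) with $\varepsilon_0=1/10$ and $\varepsilon=2/5$ gives $m\ge c\gamma^{-(d-1)}$ for $\gamma$-dense $\mathcal X$. Thus even an approximate span condition requires the square of the dimension that suffices for separable distributions.

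## 5 Conclusion

In fixed dimension $d$, a generating function chosen in advance needs $\Theta(\gamma^{-(d-1)/2})$ components for linear classification with margin $\gamma$, and LPCs attain this order. Tolerance to margin errors doubles the exponent. These bounds give a reason to choose the generating function from the data, as is done in [1], since a function adapted to the distribution can have a single component.

The results concern exact expectations. They do not address the sample size or the numerical precision needed for the narrow Gaussians in (1). We have not optimized the dependence on $d$, and the logarithmic gap in Theorem 3 remains open.

## A Appendices

### A.1 Auxiliary lemmas

Let $\mathcal F$ be the linear span of the constant function and the components of $\Phi$. The first lemma is weak duality for the linear program of [1].

**Lemma 1.** If $f\in\mathcal F$ and $f\ge1-h$ on $\mathcal X\times\mathcal Y$ for some rule $h$, then $R_\Phi(p)\le\mathbb E_pf$.

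*Proof.* If $\mathbb E_q\Phi=\mathbb E_p\Phi$, then $\ell(h,q)\le\mathbb E_qf=\mathbb E_pf$. ∎

**Lemma 2.** Let $\varepsilon\in(0,1)$, and let $\mathcal Z_1,\dots,\mathcal Z_J\subseteq\mathcal X\times\mathcal Y$ have a common point. Suppose that no distributions $p_j\in\Delta(\mathcal Z_j)$ satisfy (2). Then there are a rule $h$ and $f_1,\dots,f_J\in\mathcal F$ such that
$$\sum_jf_j=0,\qquad f_j\ge1-h-\varepsilon\ \text{ on }\mathcal Z_j,\qquad|f_j|\le J\ \text{ on }\bigcap_k\mathcal Z_k.$$

*Proof.* The tuples $(p_j)$ with $p_j\in\Delta(\mathcal Z_j)$ and equal expectations form a nonempty polytope. By the minimax theorem, a single rule $h$ satisfies $\sum_j\ell(h,p_j)\le J\varepsilon$ on this polytope. Linear programming duality gives vectors $\lambda_j$ with $\sum_j\lambda_j=0$ such that the numbers
$$c_j=\max_{\mathcal Z_j}\,(1-h-\lambda_j\cdot\Phi)$$
have mean $\bar c\le\varepsilon$. Then $f_j=\lambda_j\cdot\Phi+c_j-\bar c$ has the first two properties. On the intersection, all the $f_j$ are at least $-\varepsilon$ and their sum is zero, which gives the third. ∎

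**Patches.** Let $D=d-1$, and write points as $x=(\xi,\zeta)\in\mathbb R^D\times\mathbb R$. We identify $w=(\alpha,\beta)\in\mathbb R^D\times\mathbb R$ with the hyperplane $\zeta=\alpha\cdot\xi-\beta$. The *height* of $x$ over $w$ is
$$\mathrm{ht}(w,x)=\zeta+\beta-\alpha\cdot\xi.$$
A *patch* is a triple $P=(u,a,b)\in\mathbb R^D\times\mathbb R^D\times\mathbb R$, which represents the point $(u,b)$ with slope $a$. It determines the points and hyperplanes
$$x_P(z,s)=(u+z,\ b+a\cdot z+s),\qquad w_P(z',t)=(a+z',\ a\cdot u-b+u\cdot z'+t).$$
Note that $w_P=x_{P^*}$ for $P^*=(a,u,a\cdot u-b)$, and that $P\mapsto P^*$ preserves volume. For $P'=(u',a',b')$,
$$\mathrm{ht}\big(w_P(z',t),x_{P'}(z,s)\big)=b'-b-a\cdot(u'-u)+(a'-a)\cdot z-(u'-u)\cdot z'+s+t-z\cdot z'.\tag{3}$$
For $P'=P$ this equals $s+t-z\cdot z'$. In expectations, $z$ and $z'$ are independent and uniform on the centered ball of radius $\rho\le1$ in $\mathbb R^D$.

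Fix a smooth function $\kappa$ supported in $[4,5]$ such that $\int\kappa q=q(0)$ for all polynomials $q$ of degree at most $D$. To obtain one, represent $q\mapsto q(0)$ by a polynomial in the inner product weighted by a bump function, and multiply that polynomial by the bump. Let $\nu$ be the unit mass at $0$ minus $\kappa(s)\,ds$. Its moments up to order $D$ vanish, so its Fourier transform satisfies
$$|\hat\nu(\omega)|\le C\min(1,|\omega|^D),\qquad\text{and hence}\qquad\sup_{\omega\ne0}|\hat\nu(\omega)|^2|\omega|^{-D}<\infty.$$

The next lemma is a local form of the usual smoothing estimate for the Radon transform.

**Lemma 3.** Let $\mu$ be a finite signed measure on $\mathbb R$ and $g$ a bounded Borel function on $\mathbb R^d$ with bounded support. Set $T_\mu g(P)=\int\mathbb E_z\,g(x_P(z,s))\,d\mu(s)$. Then
$$\int|T_\mu g(P)|^2dP\le C_{d,\rho}\,\sup_{\omega\neq0}\frac{|\hat\mu(\omega)|^2}{|\omega|^D}\int|g(x)|^2dx.$$

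*Proof.* Let $\hat g(\xi,\omega)$ be the Fourier transform of $g$ in $\zeta$. The Fourier transform of $T_\mu g$ in $b$ has modulus $|\hat\mu(\omega)|\,|\mathbb E_z\hat g(u+z,\omega)e^{i\omega a\cdot z}|$. By Plancherel's theorem in $z$,
$$\int\big|\mathbb E_z\hat g(u+z,\omega)e^{i\omega a\cdot z}\big|^2da=C_{d,\rho}\,|\omega|^{-D}\,\mathbb E_z|\hat g(u+z,\omega)|^2.$$
Integrate over $u$ and $\omega$, and apply Plancherel's theorem in the last variable on both sides. ∎

For an integer $n\ge1$ and the constant $K=K(d)$ of the next lemma, define
$$U_i=Ki+[0,1]^D\quad(i\in\{0,\dots,n-1\}^D),\qquad\mathcal K=\Big(\bigcup_iU_i\Big)\times[-n,n]^D\times[-n^2,n^2].$$

**Lemma 4.** There are $K\ge5$, $c$, and $C$, depending only on $d$, such that for every $n$ there are random patches $P_i=(u_i,a_i,b_i)$ with $u_i\in U_i$ and the following properties. For $i\ne i'$, write $r=\|u_i-u_{i'}\|_\infty$.

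- a) On the part of $\mathcal K$ where $u\in U_i$, the density of $P_i$ equals $cn^{-D-2}$.
- b) If $\|z\|,\|z'\|\le1$ and $|s|,|t|\le6$, then $2\le\mathrm{ht}(w_{P_i}(z',t),x_{P_{i'}}(z,s))\le Cr^2$.
- c) The joint density of $(P_i,P_{i'})$ is at most $Cn^{-D-2}r^{-5/2}$.

*Proof.* Let $L=15DK^2$. Take independent uniform variables
$$\theta_{l,k,j}\in[0,1],\qquad u_i\in U_i,\qquad e_i\in[0,1]^D,\qquad(\alpha_0,\beta_0)\in[-Ln,Ln]^D\times[-Ln^2,Ln^2].$$
For $l=1,\dots,D$, define $\varphi_l$ by $\varphi_l(0)=\varphi_l'(0)=0$ and, almost everywhere,
$$\varphi_l''(t)=1+\sum_{k\ge0}2^{-k/4}\,\theta_{l,k,\lfloor t/2^k\rfloor}\in[1,8].$$
Set
$$F(\xi)=\sum_l\varphi_l(\xi_l)+\alpha_0\cdot\xi+\beta_0,\qquad P_i=\big(u_i,\ \nabla F(u_i)+e_i,\ F(u_i)\big).$$

a) Given the other variables, $(\alpha_0,\beta_0)\mapsto(a_i,b_i)$ is affine and preserves volume. If $\|a_i\|_\infty\le n$ and $|b_i|\le n^2$, the preimage satisfies $\|\alpha_0\|_\infty\le10Kn$ and $|\beta_0|\le15DK^2n^2$. So the density there is $(2L)^{-d}n^{-D-2}$.

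b) Write $P_i=(u,a,b)$ and $P_{i'}=(u',a',b')$, and let $I_l$ be the interval between $u_l$ and $u_l'$. Then
$$\begin{aligned}a_l'-a_l&=\pm\int_{I_l}\varphi_l''(t)\,dt+(e_{i'}-e_i)_l,\\ b'-b-a\cdot(u'-u)&=\sum_l\int_{I_l}|u_l'-t|\,\varphi_l''(t)\,dt-e_i\cdot(u'-u).\end{aligned}\tag{4}$$
The sum of integrals in the second line lies in $[r^2/2,\,4Dr^2]$. All the other terms of (3) total at most $C_d(r+1)$ in absolute value. Since $r\ge K-1$, the claim holds for $K$ large enough.

c) Condition on $u$ and $u'$, whose joint density is $1$. Choose $l$ with $|I_l|=r\ge4$, and $k\ge0$ with $r/8<2^k\le r/4$. The interval $I_l$ contains two adjacent dyadic intervals of length $2^k$. Let $\theta,\theta'$ be their coefficients in $\varphi_l''$.

Now condition on all variables except $\alpha_0,\beta_0,\theta,\theta'$ and the $D-1$ coordinates of $e_{i'}$ other than the $l$-th. These $2D+2$ variables have joint density $(2L)^{-d}n^{-D-2}$, and they determine $(a,b,a',b')$ affinely. To compute the determinant of this map, use the volume-preserving coordinates
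$$\big(a,\ b,\ a'-a,\ b'-b-a\cdot(u'-u)\big).$$
By (4), the last two do not depend on $(\alpha_0,\beta_0)$, and the map is block triangular. The blocks of $(\alpha_0,\beta_0)$ and of $e_{i'}$ have determinant $1$. Up to signs and order, the block of $(\theta,\theta')$ is
$$2^{3k/4}\begin{pmatrix}1&1\\ q&q+2^k\end{pmatrix},$$
where $q$ is the distance from $u_l'$ to the nearer midpoint of the two intervals. Its determinant is $2^{5k/2}\ge(r/8)^{5/2}$, which proves c). ∎

The next lemma is the main step. On most patches, a low-dimensional family that is bounded on one side of each hyperplane can be extrapolated from that side.

**Lemma 5.** Let $V$ be a space of bounded Borel functions on $\mathbb R^d$ of dimension at most $M$, and let $y\in\{-1,+1\}$. Let $w\mapsto g_w\in V$ be a Borel map with finite range such that $|g_w(x)|\le1$ whenever $y\,\mathrm{ht}(w,x)\ge2$. Set
$$G(P,s,t)=\mathbb E_{z,z'}\,g_{w_P(z',t)}\big(x_P(z,s)\big).\tag{5}$$
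Then, for $|s_0|\le1$, $\eta\in(0,1]$, and $P$ uniform on $\mathcal K$,
$$\mathbb P\left\{\Big|\iint G(P,s_0+ys,yt)\,d\nu(s)\,d\nu(t)\Big|\ge\eta\right\}\le\frac{C_{d,\rho}}\eta\sqrt{\frac M{n^D}}.$$

*Proof.* The reflection $(\xi,\zeta)\mapsto(\xi,-\zeta)$, $w\mapsto-w$, $(u,a,b)\mapsto(u,-a,-b)$ preserves $\mathcal K$ and changes the signs of heights and of $s,t,z'$. So we may assume $y=+1$. Define
$$A(P,P')=\iint\mathbb E_{z,z'}\,g_{w_P(z',t)}\big(x_{P'}(z,s_0+s)\big)\,d\nu(s)\,d\nu(t).$$
The probability to be bounded is $\pi_0=\mathbb P\{|A(P,P)|\ge\eta\}$. Take the patches of Lemma 4, and let
$$I=\{i:\ P_i\in\mathcal K,\ |A(P_i,P_i)|\ge\eta\}.$$
Since $\mathcal K$ has volume $2^dn^{2D+2}$, Lemma 4a) gives $\mathbb E|I|=c\,\pi_0n^D$.

*Off-diagonal entries.* Fix $R\in\{1,2,4,\dots\}$, and consider the pairs $i\ne i'$ in $I$ with $R\le\|u_i-u_{i'}\|_\infty<2R$. By Lemma 4b), $A(P_i,P_{i'})$ involves $g_w(x)$ only for $(w,x)$ in the set
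$$E_R=\{\|\alpha\|\le Cn,\ \ |\beta|\le Cn^2,\ \ \|\xi\|\le Cn,\ \ 2\le\mathrm{ht}(w,x)\le CR^2\}.$$
This set has volume at most $Cn^{2D+2}R^2$, and $|g_w(x)|\le1$ on it.

Let $A_R$ be defined like $A$, with $g_w(x)$ replaced by zero outside $E_R$. Apply Lemma 3 first in $x$, with a translate of $\nu$, and then in $w$, using $w_P=x_{P^*}$. This gives
$$\iint A_R(P,P')^2\,dP\,dP'\le Cn^{2D+2}R^2.$$
The sets $U_i\times U_{i'}$ are disjoint. Hence, by Lemma 4c), the expected sum of $A(P_i,P_{i'})^2$ over these pairs is at most
$$Cn^{-D-2}R^{-5/2}\cdot n^{2D+2}R^2=Cn^DR^{-1/2}.$$
Summing over $R$ yields
$$\mathbb E\sum_{i,i'\in I,\ i\ne i'}A(P_i,P_{i'})^2\le Cn^D.\tag{6}$$

*Rank.* In the matrix $(A(P_i,P_{i'}))_{i,i'\in I}$, each entry is a linear functional determined by $i'$, applied to an element of $V$ determined by $i$. So the rank is at most $M$. Multiply row $i$ by $\eta/A(P_i,P_i)$, a number of modulus at most $1$. The diagonal entries become $\eta$.

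The squared trace of a matrix is at most its rank times the sum of its squared entries, by the Cauchy–Schwarz inequality for the singular values. Therefore
$$\eta^2|I|^2\le M\Big(|I|+\sum_{i,i'\in I,\ i\ne i'}A(P_i,P_{i'})^2\Big).$$
Take expectations, and use (6), $|I|\le n^D$, and Jensen's inequality. We obtain $\eta^2(c\,\pi_0n^D)^2\le CMn^D$, as claimed. ∎

### A.2 Proof of Theorem 1

Let $\rho=\sqrt{r\gamma}/8\le r/8$. Consider the hyperplanes on which some coordinate equals an integer multiple of $r/(8\sqrt d)$. At most $C_d/r$ of them meet $2\mathcal B$. In each such section of $2\mathcal B$, take a $\rho$-net with at most $(1+4/\rho)^{d-1}$ points. The union $\mathcal C$ of these nets has the stated size.

Let $p$ be $(r,\gamma)$-separable with labeling $y^*$, and let $S_y=\{x':p(x',y)>0\}$. We first show that for each $x\in\mathcal X$ there is $o\in\mathcal C$ with
$$\|x'-o\|\ge\|x-o\|+\gamma/2\qquad\text{for all }x'\in S_y,\ y\ne y^*(x).\tag{7}$$

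Let $z$ be the center of the ball associated with $x$, so that $\|x'-z\|\ge r+\gamma$ for those $x'$. Write $x=z+t_0v$ with $\|v\|=1$ and $0\le t_0\le r$. The segment $\{z+tv:\ r/4\le t\le3r/8\}$ is within distance $r$ of $x$, so it lies in $2\mathcal B$. Some coordinate of $v$ has modulus at least $1/\sqrt d$, so the segment meets one of the hyperplanes.

Hence there is $o=z+tv+e\in\mathcal C$ with $r/8\le t\le r/2$, $e\perp v$, and $\|e\|\le\rho$. Since $|t_0-t|\le r-t$,
$$\|o-z\|\le t+\frac{4\rho^2}r,\qquad\|x-o\|\le r-t+\frac{\rho^2}r.$$
It follows that $\|x'-o\|-\|x-o\|\ge\gamma-5\rho^2/r\ge\gamma/2$, which is (7).

For each $y$ with $S_y\ne\emptyset$, define
$$f(x,y)=\sum_{o\in\mathcal C}\exp\left(\frac{\mathrm{dist}(o,S_y)^2-\gamma^2/4-\|x-o\|^2}{\sigma^2}\right).$$
If $S_y=\emptyset$, let $f(\cdot,y)$ be a multiple of one of the Gaussians that is at least $1$ on $\mathcal X$. Then $f\in\mathcal F$ and $f\ge0$. By (7), $f(x,y)\ge1$ whenever $y\ne y^*(x)$. On the support of $p$ we have $f\le|\mathcal C|e^{-\gamma^2/(4\sigma^2)}\le\varepsilon$. Lemma 1, applied to the deterministic rule $y^*$, gives $R_\Phi(p)\le\varepsilon$. ∎

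### A.3 Proof of Theorem 2

Suppose that no $\gamma$-separable distributions satisfy (2). We show that $m+1\ge c\gamma^{-D/2}$ for all small $\gamma$. This suffices, because decreasing the constant in the theorem makes its hypothesis force $\gamma$ to be small.

**Step 1: parameters.** Let $C_0\ge1$ be the constant in (10) below, which depends only on $\kappa$. Set
$$\delta=\frac1{16C_0J^3},\qquad\rho=\frac{\sqrt\delta}2,\qquad n=\lfloor c_1\gamma^{-1/2}\rfloor,$$
where $c_1=c_1(d,\varepsilon)$ is chosen below.

Let $\Lambda(\xi,\zeta)=(\xi/(C_1n),\ \zeta/(C_1n^2))$. Take $C_1=C_1(d)$ so large that $\Omega=\Lambda^{-1}\mathcal B$ contains $x_P(z,s)$ for all $P\in\mathcal K$, $\|z\|\le1$, and $|s|\le3$. For $x\in\Omega$, let $\bar x$ be the point of $\mathcal X$ nearest to $\Lambda x$, with ties broken by a fixed order.

Let $\mathcal W=\{w_P(z',0):P\in\mathcal K,\ \|z'\|\le\rho\}$. For $w\in\mathcal W$, the affine function $\mathrm{ht}(w,\Lambda^{-1}\cdot)$ has a nonzero gradient of norm at most $C_2n^2$, with $C_2=C_2(d)$. Choose $c_1$ so that $C_2n^2\gamma\le\delta/8$. Since $\mathcal X$ is $\gamma$-dense,
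$$|\mathrm{ht}(w,\Lambda^{-1}\bar x)-\mathrm{ht}(w,x)|\le\delta/8\qquad(w\in\mathcal W,\ x\in\Omega).\tag{8}$$

**Step 2: duality.** For $w\in\mathcal W$ and $j=1,\dots,J$, let
$$\mathcal Z_j(w)=\Big\{(x,y)\in\mathcal X\times\mathcal Y:\ y\big(\mathrm{ht}(w,\Lambda^{-1}x)-(j-\tfrac12)\delta\big)\ge\delta/8\Big\}.$$
By the gradient bound, every distribution on $\mathcal Z_j(w)$ is $\gamma$-separable. By (8), if $x\in\Omega$ and $y\,\mathrm{ht}(w,x)\ge2$, then $(\bar x,y)$ belongs to all the $\mathcal Z_j(w)$. For $w=w_P(z',0)$, one such pair is given by $x=x_P(0,2)$ and $y=+1$.

Lemma 2 thus provides a rule $h_w$ and functions $f_{1,w},\dots,f_{J,w}$. We choose them to depend only on the sets $\mathcal Z_j(w)$, so they are Borel in $w$ with finite range. Define
$$g^{j,y}_w(x)=f_{j,w}(\bar x,y)\quad\text{if }w\in\mathcal W\text{ and }x\in\Omega,\qquad g^{j,y}_w(x)=0\quad\text{otherwise}.$$
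For each $j$ and $y$, the family $g^{j,y}_w/J$ satisfies the hypotheses of Lemma 5 with $M=m+1$. Let $G_{j,y}$ be given by (5) for $g^{j,y}$. Then $\sum_jG_{j,y}=0$. Moreover, $|G_{j,y}(P,s,t)|\le J$ for every patch $P$ whenever $y(s+t)\ge3$.

Fix $P\in\mathcal K$ and $\|z\|,\|z'\|\le\rho$. Put $w=w_P(z',0)$ and $x_j=x_P(z,j\delta)$ for $0\le j\le J$. By (3), the height of $x_j$ over $w$ is within $\delta/4$ of $j\delta$. By (8), both $(\bar x_j,+1)$ and $(\bar x_{j-1},-1)$ belong to $\mathcal Z_j(w)$. The losses of $h_w$ for the two labels add up to $1$ at each of $\bar x_1,\dots,\bar x_{J-1}$. Hence
$$\sum_{j=1}^J\big[f_{j,w}(\bar x_j,+1)+f_{j,w}(\bar x_{j-1},-1)\big]\ge J-1-2J\varepsilon\ge1.$$
Averaging over $z$ and $z'$ gives
$$\sum_{j=1}^J\big[G_{j,+}(P,j\delta,0)+G_{j,-}(P,(j-1)\delta,0)\big]\ge1\qquad\text{for all }P\in\mathcal K.\tag{9}$$

**Step 3: bounded substitutes.** The terms in (9) can be arbitrarily large. We replace them by
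$$H_{j,y}(P,s_0)=G_{j,y}(P,s_0,0)-\iint G_{j,y}(P,s_0+ys,yt)\,d\nu(s)\,d\nu(t).$$
Dropping the indices and expanding $\nu$, we have
$$\begin{aligned}H(P,s_0)={}&\int\kappa(s)\,G(P,s_0+ys,0)\,ds+\int\kappa(t)\,G(P,s_0,yt)\,dt\\&-\iint\kappa(s)\kappa(t)\,G(P,s_0+ys,yt)\,ds\,dt.\end{aligned}$$
We claim that, for $|s_0|\le1$ and $P$ uniform on $\mathcal K$,
$$|H(P,s_0)|\le C_0J,\qquad|\mathbb EH(P,s_0)-\mathbb EH(P,0)|\le C_0J|s_0|,\tag{10}$$
with $C_0$ depending only on $\kappa$.

The first bound holds because $\kappa$ is supported in $[4,5]$, so all the values of $G$ involved are at most $J$ in modulus.

For the second bound, a change of variable in the first and third integrals moves $s_0$ into the kernel, which becomes $\kappa(s-ys_0)$. This kernel is supported in $[3,6]$ and differs from $\kappa$ by at most $\|\kappa'\|_{L^1}|s_0|$ in $L^1$. For the second integral, let $\tilde P=(u,a,b+s_0)$. The definitions give $G(P,s_0,t)=G(\tilde P,0,t+s_0)$, so that integral equals
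$$\int\kappa(t-ys_0)\,G(\tilde P,0,yt)\,dt.$$
The kernel is handled as before, and the densities of $P$ and $\tilde P$ differ by at most $|s_0|/n^2$ in $L^1$. This proves (10).

**Step 4: conclusion.** Let
$$\Gamma(P)=\sum_{j=1}^J\big[H_{j,+}(P,j\delta)+H_{j,-}(P,(j-1)\delta)\big].$$
Since $\sum_jH_{j,y}(P,0)=0$, (10) gives
$$|\Gamma|\le2C_0J^2,\qquad\mathbb E\Gamma\le2C_0J^3\delta=\tfrac18.$$

Apply Lemma 5 with $\eta=1/(4J^2)$ to each of the $2J$ families $g^{j,y}/J$. Outside an event of probability $\pi_1\le C\sqrt{(m+1)/n^D}$, each term of $\Gamma$ is within $1/(4J)$ of the corresponding term of (9), so that $\Gamma\ge1/2$.

If $\pi_1\le1/(16C_0J^2)$, then $\mathbb E\Gamma\ge\frac{15}{32}-\frac18>\frac18$, a contradiction. Therefore $m+1\ge cn^D\ge c'\gamma^{-D/2}$. ∎

### A.4 Proof of Theorem 3

**i)** Take a $\gamma/2$-net of the unit sphere with at most $C\gamma^{-(d-1)}$ points. For each $\bar v$ in the net, let $q_{\bar v}(x)$ be $\bar v\cdot x$ rounded down to a multiple of $\gamma/2$. It takes $N\le C/\gamma$ possible values. If $\|\bar v-v\|\le\gamma/2$, then $|q_{\bar v}(x)-v\cdot x|<\gamma$. So for each $p$, some rule $h$ that thresholds one of the $q_{\bar v}$ has $\ell(h,p)\le\mathrm{err}_\gamma(p)$.

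Each of the $N$ values lies in at most $k=O(\log N)$ dyadic intervals, and each threshold set is a disjoint union of at most $k$ dyadic intervals. Thus the indicator that a value lies in a threshold set is an inner product of two vectors of norm at most $\sqrt k$.

The Johnson–Lindenstrauss lemma [15] maps any $O(N)$ vectors to dimension $O(\eta^{-2}\log N)$ and changes each inner product by at most $\eta$ times the product of the norms. With $\eta=\varepsilon/(2k)$, we obtain $O(\varepsilon^{-2}\log^3N)$ functions of $q_{\bar v}(x)$ whose span approximates every threshold within $\varepsilon/2$.

Let $\Phi$ consist of these functions for all $\bar v$, together with the constant function, each multiplied by the indicator of each label. Then some $f\in\mathcal F$ satisfies $1-h\le f\le1-h+\varepsilon$, and Lemma 1 applies.

**ii)** Choose $J$ and then $\eta\in(0,1)$ such that
$$(J+1)\eta\le\varepsilon_0,\qquad\frac{1-1/J}{2+2(J+1)\eta}>\varepsilon.$$
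We use patches in the original coordinates. Let $P$ be uniform on $[0,\rho]^{2D+1}$. Take $\rho=\rho(d)$ so small that $\|a\|\le1$ and $x_P(z,s)\in\mathcal B$ for $\|z\|\le\rho$ and $|s|\le6\rho$. Set
$$\delta=8\gamma,\qquad W=2(1+\|\kappa'\|_{L^1})J\delta/\eta.$$
As before, we may assume that $\gamma$ is small, so that $W\le\rho$.

For $x\in\mathcal B$, let $\bar x$ be its nearest point in $\mathcal X$. For $0\le j\le J$, let $\mu_j$ be the law of $\bar x$ when $x=x_P(z,j\delta)$ and only $z$ is random. Let $\nu_j$ be the image of $\nu$ under $s\mapsto j\delta+Ws$.

Fix a label $y$. For $f\in\mathcal F_y=\{f_0(\cdot,y):f_0\in\mathcal F\}$, put $g(x)=f(\bar x)$ on $\mathcal B$ and $g=0$ elsewhere. Then
$$\mathbb E_{\mu_j}f=T_{\nu_j}g(P)+\int\kappa(s-j\delta/W)\ \mathbb E_z\,g(x_P(z,Ws))\,ds.$$
The last integral differs from its value for $j=0$ by at most $\frac\eta2\|f\|_\infty$.

These functions $g$ form a space of dimension at most $m+1$, and $\|g\|_{L^2}\le C\|f\|_\infty$. Apply Lemma 3 to each element of an $L^2$-orthonormal basis of this space. By the Cauchy–Schwarz inequality,
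$$\mathbb E_P\sup_{f\in\mathcal F_y,\ \|f\|_\infty\le1}|T_{\nu_j}g(P)|^2\le C(m+1)W^D.$$
If $m\le c\gamma^{-D}$ with $c$ small, there is therefore a single $P$ with $|T_{\nu_j}g(P)|\le\frac\eta4\|f\|_\infty$ for all $j$, $y$, and $f\in\mathcal F_y$. For this $P$,
$$|\mathbb E_{\mu_j}f-\mathbb E_{\mu_0}f|\le\eta\|f\|_\infty\qquad(f\in\mathcal F_y).$$
By the Hahn–Banach theorem, there are signed measures $\theta_{j,y}$ on $\mathcal X$ with $\|\theta_{j,y}\|_1\le\eta$ that agree with $\mu_j-\mu_0$ on $\mathcal F_y$. Their total mass is zero because $1\in\mathcal F_y$.

Let $\Theta_y=\sum_{j=0}^J|\theta_{j,y}|$ and $Z=2+\|\Theta_+\|_1+\|\Theta_-\|_1\le2+2(J+1)\eta$. For $j=1,\dots,J$, define
$$p_j(\cdot,+1)=\frac{\mu_j+\Theta_+-\theta_{j,+}}Z,\qquad p_j(\cdot,-1)=\frac{\mu_{j-1}+\Theta_--\theta_{j-1,-}}Z.$$
These are probability distributions. On $\mathcal F_y$, the measure $p_j(\cdot,y)$ agrees with $(\mu_0+\Theta_y)/Z$, so $\mathbb E_{p_j}\Phi$ does not depend on $j$.

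Rounding changes heights over the hyperplane $\zeta=b+a\cdot(\xi-u)+(j-\frac12)\delta$ by at most $2\gamma$. So this hyperplane separates the supports of $\mu_j$ and $\mu_{j-1}$ with margin $\gamma$, and $\mathrm{err}_\gamma(p_j)\le(Z-2)/Z\le\varepsilon_0$.

Finally, each of $\mu_1,\dots,\mu_{J-1}$ occurs once with each label. Every rule $h$ thus satisfies
$$\frac1J\sum_{j=1}^J\ell(h,p_j)\ge\frac{J-1}{JZ}>\varepsilon.\qquad∎$$
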